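# Approximation Thresholds for Nash Welfare in Fractional Hedonic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fractional hedonic game (FHG), an agent's utility is her average valuation for the members of her coalition. For symmetric $0/1$ valuations, Nash welfare can be approximated within a factor of $2$. We study symmetric non-negative valuations in general. With valuations encoded in binary, we prove that an $n^{1-\varepsilon}$-approximation is NP-hard, so returning the grand coalition is essentially optimal. We then determine how this hardness builds up. Let $q_0=0$ and $q_{h+1}=e^{q_h-1}$. For every fixed number $d\ge4$ of distinct positive valuations, there is a randomized polynomial-time $n^{q_{\lfloor d/2\rfloor}+\varepsilon}$-approximation, while an $n^{q_{\lfloor d/2\rfloor}-\varepsilon}$-approximation is NP-hard. These exponents are the extinction probabilities of a critical Poisson branching process. For $d\in\{2,3\}$, and for polynomially bounded valuations, we place the exponent between $1/e$ and $1/2$, and show that it equals $1/e$ when the average degree is $n^{o(1)}$.

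## 1 Introduction

Hedonic games model the division of agents into coalitions when everyone cares only about her own coalition [8]. Two standard classes derive utilities from valuations for single agents. Additively separable hedonic games (ASHGs) take the sum of these valuations, and fractional hedonic games (FHGs) take their average [3]. In an FHG, additional members dilute a coalition, so finding a good partition is nontrivial even if nobody dislikes anybody.

Pagano and Schlenga [20] recently proposed Nash welfare, the geometric mean of the utilities, as an objective for ASHGs. They closed by suggesting its study in FHGs and modified FHGs. We take up this question for symmetric non-negative valuations, for three reasons.

1. In these games every partition is individually rational. Unless some agent values nobody, the grand coalition gives everyone positive utility. Hardness therefore cannot come from the difficulty of avoiding a zero in the product.
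2. The neighboring problems admit constant-factor approximations. This holds for utilitarian welfare in the same games [4, 12], for Nash welfare with $0/1$ valuations [18], and for Nash welfare in additive fair division and two-sided matching [7, 14]. One might expect a constant here too.
3. Nash welfare is meant to weigh the intensities of preferences against each other. Intensities only appear once there are at least two positive valuations.

### 1.1 Related Work

FHGs were introduced by Aziz et al. [3], and the modified variant goes back to Olsen [19]. Aziz et al. [4] proved that utilitarian, egalitarian, and Nash welfare are NP-hard to maximize for symmetric $0/1$ valuations, and left the approximation of Nash welfare open. For utilitarian welfare in weighted symmetric games, they showed that a maximum weight matching is a $4$-approximation. Flammini et al. [12] improved the analysis to $2$.

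The closest work is by Ma et al. [18]. For symmetric $0/1$ valuations, they give a $2$-approximation of Nash welfare and prove NP-hardness within a factor of $1.000371$. We know of no stronger lower bound, and no nontrivial algorithm, for Nash welfare in weighted FHGs.

For ASHGs, Pagano and Schlenga [20] obtain linear approximation ratios in two subclasses and a hardness factor of $1.0000759$. Hardness factors of $n^{1-\varepsilon}$ are known for utilitarian and egalitarian welfare in ASHGs, where they rely on negative valuations [5, 9]. Restricting the number of distinct values is common in work on Nash welfare in fair division; see, e.g., [1].

Our techniques draw on covering and network design. The reduction starts from the coverage gap of Feige [10], in the form used by Feige, Lovász, and Tetali [11]. Pricing sets so that the gap is maximized is an idea of Guha and Khuller [15]. Recursive products of covering instances were used by Halperin and Krauthgamer [16] and, closest to our use, by Krishnaswamy and Sviridenko [17] for multi-level facility location. Our algorithm rounds a linear program along a tree, following Garg, Konjevod, and Ravi [13]. Related programs over paths appear in the work of Rothvoß [22] and of Byrka and Rybicki [6], who analyze connection probabilities by a similar recurrence.

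### 1.2 Our Contribution

Define
$$q_0=0,\qquad q_{h+1}=e^{q_h-1}.$$
This is the probability that a branching process with $\mathrm{Poisson}(1)$ offspring is extinct by generation $h$. The sequence increases to $1$.

The table lists our bounds on the exponent of $n$ in the best approximation ratio, each up to an arbitrary $\varepsilon>0$. All games are symmetric and non-negative. Lower bounds are NP-hardness results, and upper bounds are randomized polynomial-time algorithms.

| Positive valuations | Lower bound | Upper bound |
|---|---|---|
| arbitrary | $1$ | $1$ (grand coalition) |
| $d$ distinct values, $d\ge4$ fixed | $q_{\lfloor d/2\rfloor}$ | $q_{\lfloor d/2\rfloor}$ |
| $2$ or $3$ distinct values | $1/e$ | $1/2$; $1/e$ for average degree $n^{o(1)}$ |
| polynomially bounded integers | $1/e$ | $1/2$; $1/e$ for average degree $n^{o(1)}$ |

For example, the exponent is $q_2\approx0.531$ for four or five values and $q_3\approx0.626$ for six or seven. The lower bounds in the first two rows use exponentially large valuations. The last row shows that polynomially bounded valuations cannot give these bounds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

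Section 3 presents the lower bounds. Section 4 develops the algorithm, and Section 5 applies it to the restricted classes. The appendix contains the proofs.

## 2 Preliminaries

Let $N$ be a set of $n$ agents with rational valuations $v(i,j)=v(j,i)\ge0$ and $v(i,i)=0$. Throughout, a *game* is an FHG of this kind. The utility of agent $i$ in a coalition $C\ni i$ is
$$u_i(C)=\frac1{|C|}\sum_{j\in C}v(i,j).$$
For a partition $\pi$ of $N$, let $\pi(i)$ be the coalition of $i$ and $u_i(\pi)=u_i(\pi(i))$.

**Definition 1.** The *Nash welfare* of $\pi$ is $\mathcal{NW}(\pi)=\big(\prod_{i\in N}u_i(\pi)\big)^{1/n}$.

We write $\pi^*$ for an optimal partition. An $\alpha$-approximation returns $\pi$ with $\alpha\,\mathcal{NW}(\pi)\ge\mathcal{NW}(\pi^*)$. A randomized algorithm must do so with probability at least $1-1/n$.

Modified FHGs divide by $|C|-1$ instead of $|C|$. This changes utilities by a factor of at most $2$, so our theorems and corollaries hold for them as well.

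Agents $i$ and $j$ are *neighbors* if $v(i,j)>0$, and $\Delta$ is the average degree of the resulting graph. The *values* of a game are its distinct positive valuations. We assume that everyone has a neighbor, since otherwise all partitions have Nash welfare $0$. Put
$$m_i=\max_j v(i,j),\qquad t_i=\sum_j v(i,j).$$
The grand coalition gives $i$ utility $t_i/n$, and no coalition gives her more than $t_i/2$. It is therefore an $n/2$-approximation.

We often describe coalitions by *pointers*: each agent $i$ points to one neighbor $f(i)$, her *parent*. With few values, pointer paths can be kept short.

**Lemma 1.** *Given a weighted graph with at most $d$ values and no isolated vertex, one can efficiently let every vertex point along one of its heaviest edges so that the following holds. All pointer cycles have length two, and $v(i,f(i))<v(f(i),f(f(i)))$ whenever $f(i)$ is not on a cycle. In particular, every vertex reaches a cycle within $d$ steps.*

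It also suffices to place only some of the agents well.

**Lemma 2.** *Suppose disjoint coalitions cover $V\subseteq N$ and give their members positive utilities $u_i$. One can efficiently find a partition $\pi$ of $N$ with*
$$\prod_{i\in N}u_i(\pi)\ \ge\ \prod_{i\in V}u_i\cdot\prod_{i\notin V}\frac{t_i}{8n}.$$

## 3 Hardness of Approximation

We start from a known gap for coverage. The appendix recalls its proof, since we need the bounds on the sizes.

**Lemma 3 (Feige [10]; see also [11]).** *For every $\delta\in(0,1)$ there is a constant $\kappa$ with the following property. Given an integer $k$ and nonempty sets $S_1,\dots,S_M\subseteq U$ of size at most $\kappa$, where $k\le M\le\delta|U|$ and $|U|\le\kappa k$, it is NP-hard to distinguish between these cases:*

- *Yes: some $k$ sets cover $U$.*
- *No: for every $t$, any $t$ sets cover at most a fraction $1-e^{-t/k}+\delta$ of $U$.*

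A *word* is a sequence over $[M]=\{1,\dots,M\}$ of length between $1$ and $h$. A word $z$ of length $h$ *covers* the tuples in $S_{z_1}\times\dots\times S_{z_h}$. For a set $Z$ of words, let $Z_\ell$ consist of its words of length $\ell$. Let $\operatorname{cov}(Z)$ be the fraction of $U^h$ covered by $Z_h$.

**Lemma 4.** *There are positive rationals $\lambda_0,\dots,\lambda_h$, depending only on $h$ and $\delta$, with sum at most $1-q_h+2h\delta$, such that in a No-instance every prefix-closed set $Z$ of words satisfies*
$$\operatorname{cov}(Z)\le\lambda_0+\sum_{\ell=1}^h\lambda_\ell\frac{|Z_\ell|}{k^\ell}.$$

In the reduction, words and tuples become agents. Every word prefers a hub agent whose coalition is necessarily huge. A tuple can leave that coalition, gaining a factor of almost $n$, only if a word covering it leaves too. A word that leaves loses utility, and it loses more if it is separated from its parent in the prefix tree. Since Nash welfare is multiplicative, the gap in coverage becomes a gap in the exponent.

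**Theorem 1.** *Fix $h\ge1$ and $\varepsilon>0$. It is NP-hard to approximate Nash welfare within $n^{q_h-\varepsilon}$ in symmetric non-negative FHGs with at most $2h$ values. This holds even if the average degree is bounded by a constant depending on $h$ and $\varepsilon$. For $h=1$, the valuations lie in $\{0,1,W\}$ for an integer $W\le n^\gamma$, where $\gamma$ depends only on $\varepsilon$.*

Since $q_h\to1$, this settles the unrestricted case.

**Corollary 1.** *For every $\varepsilon>0$, it is NP-hard to approximate Nash welfare within $n^{1-\varepsilon}$ in symmetric non-negative FHGs with valuations encoded in binary.*

## 4 An Approximation Algorithm

Fix constants $d$, $h$, $K$, and $L\ge d+2$, and consider a game with at most $d$ values. Asymptotic notation hides the dependence on these constants. We assume that $n$ is large, as small games can be solved exactly.

### 4.1 Prizes and Costs

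We measure the utility of agent $i$ against a baseline $\varphi_i$. A coalition of *admissible* size $s$ offers her a benefit $b_i(s)$. There are two settings, each with a target ratio $\rho$.

| Setting | Admissible $s$ | $\varphi_i$ | $b_i(s)$ | $\rho$ |
|---|---|---|---|---|
| general | $2\le s\le\sqrt n$ | $\min\{t_i/n,\ m_i/\sqrt n\}$ | $\ln\min\{m_i/(s\varphi_i),\ n/s^2\}$ | $n^{\max\{q_h,1/2\}}$ |
| sparse | $2\le s\le n$ | $m_i/n$ | $\ln(n/s)$ | $\Delta n^{q_h}$ |

For a neighbor $j$ of $i$, define the *gain* and the *regret* by
$$g_i(j,s)=\ln\frac{v(i,j)}{s\varphi_i},\qquad r(i,j)=\ln\frac{m_i}{v(i,j)}.$$
In both settings, $b_i$ is strictly decreasing, and
$$\varphi_i\le t_i/n,\qquad 0\le b_i(s)\le\ln n,\qquad b_i(s)\le g_i(j,s)+r(i,j).\tag{1}$$

Let $N^*$ be the set of agents for whom $s_i^*=|\pi^*(i)|$ is admissible. Let $j_i$ be a most valued member of $\pi^*(i)$ for $i$, and put
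$$\Psi=\sum_{i\in N^*}\Big(\min\{b_i(s_i^*),\,g_i(j_i,s_i^*)\}-q_h\,b_i(s_i^*)\Big).$$
This quantity counts only one neighbor per agent, but reaching it is enough.

**Lemma 5.** *In both settings, $\sum_{i\in N}\ln(u_i(\pi^*)/\varphi_i)\le\Psi+n\ln\rho$.*

We assemble coalitions from pieces of constant size.

**Definition 2.** A *chain* consists of an admissible *label* $s$, disjoint nonempty *blocks* $B_0,\dots,B_l\subseteq N$ with $l\le d$, and a pointer to a neighbor for every agent in a block. It must satisfy the following conditions.

- Every block has at most $K+2$ agents.
- The pointers of $B_0$ stay in $B_0$ and form exactly one cycle.
- For $j\ge1$, the pointers of $B_j$ go to $B_j\cup B_{j-1}$ and form no cycle.
- Every block is marked *paid*, *cheap*, or *terminal*, and at most $h$ blocks are paid. A terminal block must be the last block and a singleton.

There are polynomially many chains. Under the prefix relation, they form a tree whose root is an additional empty chain $\emptyset$.

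Suppose $i$ lies in the last block of a chain $a$ with label $s$ and points to $j$. Write $b=b_i(s)$ and $g=g_i(j,s)$. If the block is not terminal, set
$$\operatorname{prize}(a,i)=b,\qquad \operatorname{cost}(a,i)=\max\{0,b-g\}.$$
If it is terminal, set $\operatorname{prize}(a,i)=\max\{0,\min\{b,g\}\}$ and $\operatorname{cost}(a,i)=0$. In either case, (1) gives
$$0\le\operatorname{prize}\le b,\qquad 0\le\operatorname{cost}\le r(i,j),\qquad \operatorname{prize}-\operatorname{cost}\ge\min\{b,g\}.\tag{2}$$

### 4.2 The Linear Program and Its Rounding

There is a variable $x_a\ge0$ for each chain, with $x_\emptyset=1$. Let $\mu_a=x_a$ if $a$ is empty or its last block is paid, and $\mu_a=Lx_a$ otherwise. Let $z_{a,i}$ be the sum of $x_{a'}$ over all extensions $a'$ of $a$, including $a$, whose last block contains $i$. The program is
$$\begin{aligned}
\text{maximize}\quad&\sum_{a\ne\emptyset}\ \sum_{i\text{ in the last block of }a}\big((1-q_h)\,x_a\operatorname{prize}(a,i)-\mu_a\operatorname{cost}(a,i)\big)\\
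\text{subject to}\quad&z_{a,i}\le x_a\qquad\text{for all }a\text{ (including }\emptyset\text{) and all }i,\\
&\textstyle\sum_i z_{a,i}\le s\,x_a\qquad\text{for all }a\ne\emptyset\text{ with label }s.
\end{aligned}$$
Let $\mathrm{LP}\ge0$ be its optimal value. We discard the chains with $x_a=0$; their extensions also have value $0$.

To draw a *sample*, start with one copy of $\emptyset$. Every copy of a chain $a$ independently spawns $\mathrm{Poisson}(\mu_c/\mu_a)$ copies of each child $c$. The expected number of copies of $a$ is then $\mu_a$.

Each copy creates one *occurrence* of every agent in its last block, with the corresponding label, prize, and cost. The occurrence points to the appropriate occurrence in the same copy or in the parent copy. The occurrences descending from one copy of a one-block chain form a *cluster*, which has exactly one pointer cycle.

The *score* $\Phi$ of a sample is the sum over all agents of their largest prize, minus the total cost of all occurrences. An agent without an occurrence contributes prize $0$.

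**Lemma 6.** *We have $\mathbb E\,\Phi\ge\mathrm{LP}-\frac{d+2}{L}\,n\ln n$. Moreover, for some $\Lambda=\mathcal O(\log n)$, the following holds with probability at least $1-1/n$: every agent has at most $\Lambda$ occurrences, and every cluster with label $s$ has at most $\Lambda s$ occurrences.*

Call a sample with these two properties *regular*. Its clusters overlap. Resolving the overlaps carelessly can create much larger coalitions, because an agent brings along everyone who points to her. The next lemma avoids this.

**Lemma 7.** *From a regular sample, one can efficiently compute disjoint coalitions covering some $V\subseteq N$ such that $\sum_{i\in V}\ln(u_i/\varphi_i)\ge\Phi-\mathcal O(n\log\log n)$.*

> **Algorithm 1.** Rounding by a branching process
>
> 1. Solve the linear program.
> 2. Repeat $n$ times: draw a sample and, if it is regular, turn it into a partition by Lemmas 7 and 2.
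> 3. Return the best of these partitions and the grand coalition.

**Proposition 1.** *Algorithm 1 runs in polynomial time. If $\mathrm{LP}\ge\Psi-\frac3L\,n\ln n$, it is a randomized approximation with ratio $\rho\cdot n^{(d+5)/L}(\log n)^{\mathcal O(1)}$.*

## 5 Restricting the Valuations

To apply Proposition 1, we must cut an optimal partition into chains with few paid blocks, while leaving little regret in the cheap blocks.

### 5.1 Bounding the Number of Values

The reduction in Section 3 spends two values on each level of words. We show that, up to a small loss, each paid block also accounts for two values. Suppose that an agent and some of her children point along consecutive values, and that all of them have positive regret. If there are few such children, they fit into one block with her. If there are many, she can point back to one of them, and her additional regret is small compared with their total.

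**Theorem 2.** *Fix $d\ge2$ and $\varepsilon>0$, and let $h=\lfloor d/2\rfloor$. For symmetric non-negative FHGs with at most $d$ values, Nash welfare has a randomized polynomial-time approximation with ratio*
$$n^\varepsilon\cdot\min\big\{n^{\max\{q_h,1/2\}},\ \Delta\,n^{q_h}\big\}.$$

As $q_2>1/2$, Theorems 1 and 2 match from four values on.

**Corollary 2.** *Fix $d\ge4$ and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For symmetric non-negative FHGs with at most $d$ values, the infimum of all $\theta$ that admit a randomized polynomial-time $n^\theta$-approximation of Nash welfare is exactly $q_{\lfloor d/2\rfloor}$.*

### 5.2 Bounding the Range of Values

If the values have polynomial range, every regret is $\mathcal O(\log n)$. Few agents have many descendants, and their total regret is then small. Consequently, one paid block per chain suffices, however many values there are.

**Theorem 3.** *Fix $\gamma,\varepsilon>0$. Consider symmetric non-negative FHGs in which the largest value is at most $n^\gamma$ times the smallest. Nash welfare has a randomized polynomial-time approximation with ratio $n^\varepsilon\cdot\min\{\sqrt n,\ \Delta\,n^{1/e}\}$.*

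By Theorem 1, it is NP-hard to achieve any fixed exponent below $1/e$ for all $\gamma$, even with bounded average degree.

## 6 Conclusion

For symmetric non-negative FHGs, weights separate Nash welfare sharply from utilitarian welfare. A second positive value already raises the best ratio from a constant to a power of $n$. For every fixed $d\ge4$, we have identified this power, and it tends to $n$ as $d$ grows.

Our bounds do not match for dense games with two or three values, or with polynomially bounded values. There, the exponent lies between $1/e$ and $1/2$. The upper bound of $1/2$ arises because the algorithm counts only one neighbor per agent, and improving it appears to require techniques for finding dense subgraphs. It also remains open to derandomize the algorithm and to find the exponents for asymmetric games with few values, where Lemma 1 fails.

## Appendix

### Proofs for Section 2

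**Proof of Lemma 1.** Call an edge *mutual* if it is a heaviest edge at both ends. Take a maximal matching of mutual edges, and let matched vertices point to each other. Every other vertex $i$ points along any of its heaviest edges, say to $j$. If $j$ is unmatched, then $\{i,j\}$ is not mutual by maximality, so the pointer of $j$ is strictly heavier. Hence there are no further cycles, and a pointer path contains at most $d$ unmatched vertices. ∎

**Proof of Lemma 2.** Suppose some unassigned agent $i$ has total valuation at least $t_i/2$ for the assigned agents. By averaging, some current coalition $C$, of size $k$ say, satisfies $\frac1k\sum_{j\in C}v(i,j)\ge t_i/(2n)$. Add $i$ to $C$.

Her utility is at least $\frac{t_i}{2n}\cdot\frac k{k+1}$, and each old member keeps at least a fraction $\frac k{k+1}$ of her utility. Since $(\frac k{k+1})^{k+1}\ge\frac14$, the product over the assigned agents is multiplied by at least $t_i/(8n)$.

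Repeat while possible, and then put all remaining agents into one new coalition. Each of them has utility at least $t_i/(2n)$ there. ∎

### Proofs for Section 3

**Proof of Lemma 3.** A projection game consists of a bipartite graph $(A,B,E)$, alphabets $\Sigma_A,\Sigma_B$, and maps $p_e\colon\Sigma_A\to\Sigma_B$. A labeling satisfies $e=(a,b)$ if $p_e$ maps the label of $a$ to that of $b$. We use the following standard result [2, 21, 10]. For every $\eta>0$, it is NP-hard to distinguish satisfiable games from those in which at most a fraction $\eta$ of the edges can be satisfied. This holds for biregular graphs, with degrees and alphabet sizes depending only on $\eta$.

Let $x_0=\ln(1/\delta)$. Choose $D\ge2$ such that $(1-1/D)^{Dx}\ge e^{-x}-\delta/3$ on $[0,x_0]$. Put $R=3Dx_0/\delta$ and $\eta=\delta/(3D^2R^2)$.

The elements of $U$ are the tuples $(b,e_1,\dots,e_D,y)$, where $e_1,\dots,e_D$ are edges at $b\in B$ and $y\in[D]^{\Sigma_B}$. For $a\in A$ and $\sigma\in\Sigma_A$, the set $S_{a,\sigma}$ contains this element if, for some $j$, we have $e_j=(a,b)$ and $y_{p_{e_j}(\sigma)}=j$. Let $k=|A|$. After copying each element $\lceil|\Sigma_A|/\delta\rceil$ times, all the size bounds hold.

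The $k$ sets of a satisfying labeling cover $U$: for a given element, take $j$ to be the entry of $y$ at the label of $b$.

In the other case, choose $t=xk$ sets. The claim is trivial unless $x\le x_0$. The chosen sets give every $a\in A$ a list of labels. Pick a uniformly random element, and let $\tau$ be the total length of the lists at the $A$-ends of $e_1,\dots,e_D$. Then $\mathbb E\tau=Dx$, so $\Pr[\tau>R]\le\delta/3$.

Say that two positions *collide* if their projected lists intersect. Let $p$ be the probability that two fixed positions collide and both lists have length at most $R$. Label each $a$ randomly from its list, and label each $b$ by projecting along a random incident edge. This satisfies an expected fraction at least $p/R^2$ of the edges, so $p\le R^2\eta$. Therefore the probability of any collision is at most $\delta/3+D^2R^2\eta=2\delta/3$.

Without a collision, each coordinate of $y$ has at most one entry that causes coverage, and at most $\tau$ coordinates have one. By Jensen's inequality, the uncovered fraction is at least
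$$\mathbb E(1-1/D)^\tau-2\delta/3\ \ge\ e^{-x}-\delta.\qquad∎$$

**Proof of Lemma 4.** Let $Z_0$ contain only the empty word, and put $X_\ell=|Z_\ell|/k^\ell$. For $z\in Z_\ell$, say that $z$ *serves* $(y_{\ell+1},\dots,y_h)$ if some extension $z'\in Z_h$ of $z$ has $y_j\in S_{z'_j}$ for all $j>\ell$. Let $p(z)$ be the fraction of $U^{h-\ell}$ served by $z$, and put $p_\ell=k^{-\ell}\sum_{z\in Z_\ell}p(z)$. Then $p_0=\operatorname{cov}(Z)$ and $p_h=X_h$.

Let $z\in Z_\ell$ with $\ell<h$, and fix $(y_{\ell+2},\dots,y_h)$. If $t$ children of $z$ serve this tuple, then the choices of $y_{\ell+1}$ that make $z$ serve the longer tuple form a union of $t$ sets. The No-condition and Jensen's inequality give
$$p(z)\le1-\exp\Big(-\frac1k\sum_{z'\in Z\text{ child of }z}p(z')\Big)+\delta.$$

Write $\beta_j=1-q_j$. The tangent to the concave function $1-e^{-x}$ at $\beta_{j-1}$ is $\beta_j+q_j(x-\beta_{j-1})$, and it is non-negative at $x=0$. Use this tangent with $j=h-\ell$ and sum over $Z_\ell$ to obtain
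$$p_\ell\le(\beta_j-q_j\beta_{j-1}+\delta)X_\ell+q_j\,p_{\ell+1}.$$

Unrolling gives $p_0\le\sum_{\ell=0}^h\lambda_\ell X_\ell$ with positive coefficients and $X_0=1$. The sum of the coefficients is the value of the recursion when all $X_\ell$ equal $1$. By induction, this value is at most $\beta_j+j\delta$ after $j$ steps. Finally, round the coefficients up to rationals, adding at most $h\delta$ in total. ∎

**Proof of Theorem 1.** Choose a small $\delta<1/h$ and take an instance from Lemma 3. Let $P=|U|^h$, and let $Q$ be the number of words. Then $P\ge1/\delta$ and $Q\le h\delta P\le P$. Let $T$ be the least power of two with $T^\delta\ge4P$. Define
$$c_\ell=\lceil\lambda_\ell P/k^\ell\rceil,\qquad \alpha_{h+1}=1,\qquad \alpha_\ell=\alpha_{\ell+1}T^{c_1+\dots+c_{\ell-1}}\qquad(1\le\ell\le h).$$
In particular, $\alpha_1=\alpha_2$.

The game has a *hub*, $T$ *pendants*, and $T$ disjoint *gadgets*. Each gadget has one agent per word and one *client* per tuple in $U^h$. The positive valuations are as follows.

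- Within a gadget, a client is joined to each word covering it by value $\alpha_{h+1}=1$.
- Within a gadget, a word of length $\ell\ge2$ is joined to its parent, the prefix of length $\ell-1$, by value $\alpha_\ell$.
- Every word of length $\ell$ is joined to the hub by value $\alpha_\ell T^{c_\ell}$.
- Every pendant is joined to the hub by the largest of the values above.

There are at most $2h$ values, each of polynomial bit length. A gadget contributes at most $\kappa^hP+2Q$ edges, so the average degree is bounded. For $h=1$, the values are $1$ and $T^{c_1}$, where $c_1\le\lceil\lambda_1\kappa\rceil$ is bounded. Moreover,
$$n=1+T(1+P+Q)\le T^{1+\delta},\qquad n\le(1+(h+2)\delta)\,TP.\tag{3}$$

Define the *deficit* of agent $i$ as $\log_T(m_i/u_i(\pi))\ge0$. Maximizing Nash welfare is the same as minimizing the total deficit. For a word, $m_i$ is its valuation for the hub.

*Yes-instances.* Let $J$ index a cover by $k$ sets. In each gadget, form a coalition of all clients and all words over $J$. Its size is at most $T^\delta$. Put everyone else with the hub.

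Each client has deficit at most $\delta$. A word over $J$ of length $\ell$ has a neighbor of value $\alpha_\ell$ in its coalition: its parent if $\ell\ge2$, and a longer word or a client if $\ell=1$. Its deficit is thus at most $c_\ell+\delta$. Every other agent is with a most valued neighbor and has deficit at most $\log_Tn\le2$. Using $\sum_\ell k^\ell\le Q$, the total deficit is at most
$$T\Big(\sum_{\ell=1}^hk^\ell c_\ell+\delta P+2Q+4\Big)\le TP\Big(\sum_{\ell=1}^h\lambda_\ell+8h\delta\Big).\tag{4}$$

*No-instances.* Consider a partition with positive Nash welfare. The coalition $H$ of the hub contains all pendants, so $|H|\ge T$. Fix a gadget. Let $Z'$ be the set of its words outside $H$, and let $Z$ be the prefix closure of $Z'$.

A word in $Z'$ of length $\ell$ has utility at most $\alpha_\ell$, and hence deficit at least $c_\ell$. If it has a parent and the parent lies in $H$, its utility is at most $\alpha_{\ell+1}$. Its deficit is then at least $c_1+\dots+c_\ell$, which pays for all its prefixes. Every word in $Z\setminus Z'$ is a prefix of such a word, namely of a shortest extension in $Z'$. The words of the gadget therefore have total deficit at least $\sum_\ell c_\ell|Z_\ell|$.

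A client not covered by $Z$ has all its neighbors in $H$, so it lies in $H$. It has at most $T^\delta$ neighbors, so its deficit is at least $1-\delta$. By Lemma 4, the deficit of the gadget is at least
$$P\Big(1-\operatorname{cov}(Z)-\delta+\sum_{\ell=1}^h\lambda_\ell\frac{|Z_\ell|}{k^\ell}\Big)\ge P(1-\lambda_0-\delta).$$

Summed over the gadgets, this exceeds the right-hand side of (4) by at least $TP(q_h-11h\delta)$. By (3), the corresponding thresholds for Nash welfare differ by a factor of
$$T^{TP(q_h-11h\delta)/n}\ \ge\ n^{q_h-\mathcal O(h\delta)}.$$
For sufficiently small $\delta$, this exceeds $n^{q_h-\varepsilon}$. ∎

### Proofs for Section 4

**Proof of Lemma 5.** Abbreviate $u=u_i(\pi^*)$ and $s=s_i^*$. For $i\in N^*$, also write $b=b_i(s)$ and $g=g_i(j_i,s)$.

In the sparse setting, $N^*=N$ and $g\le b\le\ln n$. Also $u\le\deg(i)\,v(i,j_i)/s$, so $\ln(u/\varphi_i)\le g+\ln\deg(i)$. The claim follows from $\sum_i\ln\deg(i)\le n\ln\Delta$.

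In the general setting, $u\le t_i/s$ and $u\le m_i$ imply
$$u/\varphi_i\le\max\{n/s,\sqrt n\}.$$
An agent outside $N^*$ thus contributes at most $\frac12\ln n\le\ln\rho$.

For $i\in N^*$, we obtain $u/(s\varphi_i)\le n/s^2$. Together with $u\le v(i,j_i)\le m_i$, this yields $\ln(u/\varphi_i)\le\min\{b,g\}+\ln s$. Hence $\ln(u/\varphi_i)$ exceeds the term of $i$ in $\Psi$ by at most
$$\ln s+q_h\ln(n/s^2).$$
This expression is linear in $\ln s\in[0,\frac12\ln n]$, with values $q_h\ln n$ and $\frac12\ln n$ at the endpoints. It is therefore at most $\ln\rho$. ∎

**Proof of Lemma 6.** Call a chain paid if it is empty or its last block is paid. Let $l(a)\ge1$ be $d+2$ minus the number of blocks of $a$. Define $p(\emptyset)=h+1$. For a child $c$ of $a$, let $p(c)=p(a)-1$ if $a$ is paid, and $p(c)=p(a)$ otherwise. Then $p(a)\ge0$ for all chains, and $p(a)\ge1$ for paid chains.

*Expected score.* Let $F(\theta)=1/(1-e^{-1/\theta})$, with $F(0)=1$. Its derivative is $(y/\sinh y)^2$ at $y=1/(2\theta)$, so $F$ is increasing and $1$-Lipschitz. Its iterates satisfy $F^{j+1}(0)=1/(1-q_j)$. Put
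$$\theta_a=F^{p(a)}(0)+l(a)/L.$$

Fix an agent $i$ and a threshold $\tau>0$. Let $A$ be the set of chains whose last block contains $i$ with prize at least $\tau$. Let $y_a$ be the sum of $x_{a'}$ over the extensions $a'\in A$ of $a$, so that $y_a\le z_{a,i}\le x_a$. Let $P_a$ be the probability that the descendants of a copy of $a$, itself included, contain a copy of a member of $A$. We show by induction from the leaves that
$$\mu_aP_a\ge y_a/\theta_a.\tag{5}$$

If $a\in A$, then $P_a=1$ and $y_a=x_a$. Inequality (5) holds because $\theta_a\ge1$ for paid chains and $\theta_a\ge1/L$ for all chains.

Now let $a\notin A$ and $y_a>0$. All children $c$ of $a$ share one value $\theta_c=\theta$. By induction and concavity,
$$P_a=1-\exp\Big(-\sum_c\frac{\mu_cP_c}{\mu_a}\Big)\ge1-e^{-y_a/(\theta\mu_a)}\ge\frac{y_a}{x_a}\Big(1-e^{-x_a/(\theta\mu_a)}\Big).$$
If $a$ is paid, this gives $\mu_aP_a\ge y_a/F(\theta)$, and $F(\theta)\le\theta_a$ by the Lipschitz bound. Otherwise it gives $\mu_aP_a\ge Ly_a/F(L\theta)$, and $F(L\theta)/L\le\theta+1/L=\theta_a$. This proves (5).

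At the root, we obtain
$$P_\emptyset\ge\frac{y_\emptyset}{1/(1-q_h)+(d+2)/L}\ge\Big(1-q_h-\frac{d+2}L\Big)y_\emptyset.$$
Integrating over $\tau$ shows that the expected largest prize of $i$ is at least $(1-q_h-\frac{d+2}L)\sum_ax_a\operatorname{prize}(a,i)$. The sum here is at most $\ln n$. The expected total cost equals the cost term of the linear program, so the first claim follows.

*Regularity.* Give every chain a weight $\omega_a\ge0$. Let $Y_a$ be the total weight of the descendants of one copy of $a$, itself included. Suppose that $\mathbb EY_a\le1$ throughout some subtree of chains, and let $\xi=2^{-d-2}$. By induction, in that subtree,
$$\mathbb Ee^{\xi Y_a}=\exp\Big(\xi\omega_a+\sum_c\frac{\mu_c}{\mu_a}\big(\mathbb Ee^{\xi Y_c}-1\big)\Big)\le\exp\big(2^{l(a)-1}\xi\,\mathbb EY_a\big)\le1+2^{l(a)}\xi\,\mathbb EY_a.$$
The last step uses $e^y\le1+2y$ on $[0,1]$. The right-hand side is at most $2$, so $\Pr[Y_a>\Lambda/L]\le2e^{-\xi\Lambda/L}$.

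We apply this twice. For an agent $i$, give weight $1/L$ to the chains whose last block contains $i$, and weight $0$ to the others. For a cluster with label $s$, give each chain the size of its last block divided by $Ls$. Since $x_a\le\mu_a\le Lx_a$, the two constraints of the linear program ensure $\mathbb EY_a\le1$ in the respective cases.

There are $n$ agents and, in expectation, at most $Ln$ clusters. A union bound with $\Lambda=\mathcal O(\log n)$ finishes the proof. ∎

**Proof of Lemma 7.** First remove all terminal occurrences with prize $0$. Nothing points to them, and the score is unchanged. Every remaining occurrence has gain at least its prize minus its cost.

*Pruning.* The *mass* of an occurrence is the number of occurrences that reach it along pointers, itself included. We fix the masses now, before any further deletion. Let $M_i$ be the largest mass of an occurrence of $i$, or $0$ if there is none. An occurrence reaches at most $D=(d+1)(K+2)$ occurrences, so $\sum_iM_i\le D\Lambda n$.

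Put $\Gamma=D\Lambda^2\ln n$. For every agent $i$, delete each occurrence of $i$ with mass below $M_i/\Gamma$, together with all occurrences that reach it. This deletes at most $\sum_i\Lambda M_i/\Gamma\le n/\ln n$ occurrences. Prizes are at most $\ln n$, so the score drops by at most $n$.

*Choosing pointers.* Let $V$ be the set of agents with a surviving occurrence. For $i\in V$, choose a surviving occurrence $o_i$ of largest prize. Let $s_i$ be its label, and let $f(i)$ be the agent to whom it points. Costs are non-negative, so
$$\sum_{i\in V}g_i(f(i),s_i)\ge\Phi-n.\tag{6}$$

Let $j=f(i)$. The occurrence to which $o_i$ points survives, is not terminal, and has label $s_i$. Thus $j\in V$, and the prize of $o_j$ is at least $b_j(s_i)$. That prize is also at most $b_j(s_j)$. Since $b_j$ is strictly decreasing,
$$s_{f(i)}\le s_i.\tag{7}$$

The occurrences pointing to a given occurrence $o$ have total mass at most twice that of $o$. Indeed, those outside the cycle are reached by disjoint sets of occurrences, and at most one lies on the cycle. Since $o_i$ has mass at least $M_i/\Gamma$, regularity gives, for every $j\in V$,
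$$\sum_{i:\,f(i)=j}M_i\le2\Gamma\Lambda M_j,\qquad M_j\le\Gamma\Lambda s_j.\tag{8}$$

*Forming coalitions.* Apply Lemma 1 to the graph on $V$ with edges $\{i,f(i)\}$, and take the components of the resulting pointers as coalitions. Every $i\in V$ is then with a neighbor of value at least $v(i,f(i))$.

A coalition $C$ is spanned by a tree of diameter at most $2d+1$ whose edges have the form $\{i,f(i)\}$. Orient each edge according to $f$, choosing either direction if both apply. All out-degrees are at most one, so the tree has a unique sink $j$. Every member of $C$ reaches $j$ within $2d+1$ steps of $f$. By (8) and (7), for every $i\in C$,
$$|C|\le\sum_{i'\in C}M_{i'}\le(2d+2)(2\Gamma\Lambda)^{2d+1}\,\Gamma\Lambda s_j\le(\log n)^{\mathcal O(1)}s_i.$$
Hence $\ln(u_i(C)/\varphi_i)\ge g_i(f(i),s_i)-\mathcal O(\log\log n)$, and (6) completes the proof. ∎

**Proof of Proposition 1.** The linear program has polynomial size, and we abort a sample once it has more than $\Lambda n$ occurrences. Rounding the objective coefficients to polynomially many bits changes the objective by $o(1)$. The Poisson variables have means at most $L$ and can be sampled up to exponentially small error.

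We have $\Phi\le n\ln n$, and Lemma 6 gives $\mathbb E\Phi\ge-n\ln n$. Markov's inequality for $n\ln n-\Phi$ shows that $\Phi\ge\mathbb E\Phi-n$ with probability at least $1/(1+2\ln n)$. So, with probability at least $1-1/n$, one of the $n$ samples is regular and has this property.

Let $\pi$ be the partition obtained from that sample. By Lemmas 2, 6, and 7, and since $\varphi_i\le t_i/n$,
$$\sum_{i\in N}\ln\frac{u_i(\pi)}{\varphi_i}\ge\mathrm{LP}-\frac{d+2}L\,n\ln n-\mathcal O(n\log\log n).$$
The assumption on $\mathrm{LP}$ and Lemma 5 now give the stated ratio. ∎

### Proofs for Section 5

Both proofs construct an integral solution of the linear program, and both work in either setting. The algorithm runs the two settings and keeps the better partition.

Apply Lemma 1 inside each coalition of $\pi^*$ of admissible size. The pointer of $i$ then has value $v(i,j_i)\ge u_i(\pi^*)$. Since $\pi^*$ is at least as good as the grand coalition, the total regret $R$ of these pointers satisfies
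$$R\le\sum_{i\in N}\ln\frac{m_i}{u_i(\pi^*)}\le\sum_{i\in N}\ln\frac{n\,m_i}{t_i}\le n\ln n.\tag{9}$$

Suppose that we redirect some pointers within their coalitions, increasing their regrets by $R_1$ in total. Suppose that we then divide $N^*$ into marked blocks. Each block, preceded by the blocks between it and its cycle, must form a chain, which we label with the size of its coalition in $\pi^*$. Setting $x_a=1$ for these chains, and $0$ for all other nonempty chains, is feasible. If the agents in cheap blocks have total regret $R_2$, then (2) gives
$$\mathrm{LP}\ge\Psi-R_1-LR_2.\tag{10}$$

**Proof of Theorem 2.** We may take $d=2h+1$. List the values as $w_1<\dots<w_{2h+1}$, adding unused values if necessary. Choose an integer $L\ge\max\{d+2,\,2(d+5)/\varepsilon\}$, and let $K=L^2$.

An agent has *level* $\ell$ if her pointer has value $w_\ell$. The two agents on a cycle are *roots*. By Lemma 1:

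$(*)$ The level of an agent is at most that of her parent, and strictly smaller unless the parent is a root.

Call an agent *costly* if she is not a root, has level at least $2$, and has positive regret. A costly agent of level $\ell$ has $\ell\le2h$ and regret at least $\ln(w_{\ell+1}/w_\ell)$.

*Redirecting.* Whenever a costly agent of odd level $\ell$ has at least $K$ costly children of level $\ell-1$, let her point to one of these children. Her regret grows by $\ln(w_\ell/w_{\ell-1})$, which is at most a $1/K$ fraction of their total regret.

The chosen children have even level and keep their pointers, so all these changes can be made at once. Each change creates a pair of roots of level $\ell-1$ and preserves $(*)$. We get $R_1\le R/K$. From now on, all terms refer to the new pointers.

*Blocks.* We form blocks as follows.

1. Each pair of roots forms a block. It is cheap if the roots have level $2h+1$, or if they have level $2h$ and together at least $K$ costly children of level $2h$. Otherwise it is paid, and their costly children of level $2h$, if any, are added to it.
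2. Each costly agent of odd level $\ell$ forms a paid block with her costly children of level $\ell-1$. There are fewer than $K$ of these.
3. Each remaining costly agent forms a paid singleton.
4. Each remaining agent forms a singleton, which is terminal if her level is $1$ and cheap otherwise.

Terminal agents have no children, by $(*)$. All blocks have at most $K+2$ agents, and a pointer path meets at most $d+1$ blocks.

*Counting paid blocks.* The agents of a paid non-root block share the *class* $\lfloor\ell/2\rfloor\in\{1,\dots,h\}$ of their levels. Suppose two costly agents of class $c$ lie on one pointer path. By $(*)$, they have levels $2c$ and $2c+1$ and are consecutive, so they share a block. Hence a path meets at most one paid non-root block of each class.

If the root block is paid, the roots have level at most $2h$. By $(*)$, every costly agent of level $2h$ in this component is a child of a root, and so lies in the root block. The component then has no non-root block of class $h$. In all cases, a path meets at most $h$ paid blocks, so we have valid chains.

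*Regret in cheap blocks.* Cheap singletons and roots of level $2h+1$ have regret $0$. A root of level $2h$ has regret at most $\ln(w_{2h+1}/w_{2h})$. A cheap pair of such roots has at least $K$ children with exactly this regret, and these children were not redirected. Thus $R_2\le2R/K$.

By (9) and (10), $\mathrm{LP}\ge\Psi-\frac3L\,n\ln n$. Proposition 1 yields the ratio $\rho\,n^{\varepsilon/2}(\log n)^{\mathcal O(1)}$, which is at most $\rho\,n^\varepsilon$ for large $n$. ∎

**Proof of Theorem 3.** Scale the values into $[1,n^\gamma]$ and round them down to powers of $\lceil n^{\varepsilon/4}\rceil$. This changes every utility by a factor of at most $2n^{\varepsilon/4}$ and leaves at most $d=\lceil4\gamma/\varepsilon\rceil+1$ values. We work in the rounded game, where every regret is at most $\gamma\ln n$. Let $h=1$, choose an integer $L\ge\max\{d+2,\,2(d+5)/\varepsilon\}$, and let $K=\lceil\gamma(d+2)\rceil L^2$.

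We redirect no pointers, so $R_1=0$. Call an agent *heavy* if at least $K$ agents, herself included, reach her along pointers. Every agent reaches at most $d+2$ agents, so at most $(d+2)n/K$ agents are heavy.

A pointer component with fewer than $K$ agents forms one paid block. In every other component, the two agents on the cycle are heavy and form a cheap block. Each further heavy agent forms a cheap singleton. The remaining agents form subtrees attached to heavy agents. Each such subtree has fewer than $K$ agents and forms a paid block.

A pointer path meets at most $d+1$ blocks, of which at most one is paid. Moreover,
$$R_2\le\frac{(d+2)n}K\,\gamma\ln n\le\frac{n\ln n}{L^2}.$$
By (10), Proposition 1 applies. Including the loss from rounding, the ratio is $\rho\,n^{3\varepsilon/4}(\log n)^{\mathcal O(1)}$, which is at most $\rho\,n^\varepsilon$ for large $n$. As $q_1=1/e$, the two settings give $\rho=\sqrt n$ and $\rho=\Delta n^{1/e}$. ∎
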